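\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ot}{\otimes}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}

\title{Learning the Invariants of Any Compact Symmetry Group from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
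Symmetries reduce the number of labels a learner needs, but they usually have to be supplied by an expert. We consider learning them from unlabeled samples of a distribution which is invariant under an unknown closed subgroup $G$ of $O(d)$. In the worst case this is at least as hard as graph isomorphism. Hagemeyer avoided such hardness by requiring distinct covariance eigenvalues, which leaves only groups of commuting involutions. We show that after a small random perturbation of the distribution, no restriction on the group is needed. For every $G$, the moments of orders $k$ and $2k$ determine all $G$-invariant polynomials of degree $k$, and a closed-form estimator recovers the operator that averages such polynomials over $G$. For fixed $k$ it uses polynomially many samples and polynomial time, with optimal dependence on the accuracy and on the amount of smoothing. The group may be non-abelian, exponentially large or continuous, and the method extends to affine symmetries without labels. We also recover every matrix of a finite group in polynomial time, provided its irreducible representations occur in polynomials of bounded degree.
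\end{abstract}

\section{Introduction}
Many sources of data look the same after a change of coordinates. A photograph can be flipped, a molecule can be rotated, and the vertices of a graph can be renumbered. A learner who knows the group of such changes can average over it, and then has far fewer parameters to fit. We would like to get the same benefit when nobody tells us the group.

Earlier research on this topic can be sorted by what the learner is given:

\begin{enumerate}
\item The group itself. It can then be built into a model \cite{CW16}, and the projection onto invariant features can be computed from random group elements \cite{STJJ26}.
\item A known finite group containing the true one. The algorithms of \cite{STJJ26, TW26} find the subgroup from labeled data or trajectories, in time polynomial in its index.
\item Complete, noiseless orbits of an unknown finite group. Mixon and Vose \cite{MV24} bound the number of generic orbits needed to determine it.
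\item The group and the moments of an unknown orbit, which is to be recovered \cite{BBK23, EK25, BD25}.
\item Only unlabeled samples. There are methods for continuous symmetries of a manifold \cite{CMP23} and methods based on adversarial training \cite{DNT22, YWDY23}. Closest to us, Hagemeyer \cite{Hag22} gave consistent moment estimators for orthogonal symmetries when the covariance matrix has distinct eigenvalues.
\end{enumerate}

We work in the last setting. As \cite{Hag22} shows, distinct eigenvalues force the group to be a power of $\mathbb{Z}/2\mathbb{Z}$. A single quarter turn is already excluded, and symmetries of higher order are left there as an open direction. The same paper argues informally that under a diffuse prior, a coincidence in the moments should be attributed to a symmetry. We prove a quantitative form of this principle for all compact groups at once. The framework is smoothed analysis \cite{ST04, BCMV14}: the group and the distribution are arbitrary, but the distribution is slightly randomized before we sample from it.

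Our main result is Theorem \ref{main}. Let $n$ be the number of linearly independent invariants of degree $k$, so $n \le d^k$, and let $\sig$ be the scale of the randomness in the moments. Then
\[
O\!\left(\frac{4^k n^8}{\sig^2\ep^2}\right)
\]
samples suffice to learn, to accuracy $\ep$, the operator that averages degree $k$ polynomials over $G$. The running time is polynomial in $d$, $k$ and the sample size. The size and structure of $G$ play no role, and the factor $\sig^{-2}\ep^{-2}$ is optimal. To our knowledge, this is the first polynomial-time guarantee for an arbitrary unknown compact group from independent unlabeled samples.

For polynomial features, this achieves the semi-supervised goal proposed in \cite{Hag22}: unlabeled data let us carry out full data augmentation, and then learn from as few labels as if the group were known. For a broad class of finite groups we also find the transformations themselves (Theorem \ref{finite}). The class includes every group of bounded order, and the flips, quarter turns and cyclic shifts of an image written in an unknown basis.

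\section{Basic Definitions}
Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for its operator norm. Constants $C$ and $c$ may change from line to line, and $C_k$ depends only on $k$. Running times count operations on real numbers, with diagonalization of a symmetric matrix as a primitive of cubic cost.

Let $F_k$ be the space of symmetric $k$-tensors on $\R^d$. We identify $p\in F_k$ with the homogeneous polynomial $p(x)=\lan p,x^{\ot k}\ran$. Bombieri's inequality \cite{BBEM90} says that a product of polynomials cannot be small in this norm:
\begin{equation}\label{bombieri}
|pq|\ \ge\ \binom{2k}{k}^{-1/2}|p|\,|q|\ \ge\ 2^{-k}|p|\,|q| \qquad (p,q\in F_k).
\end{equation}

\begin{defn}
Let $G$ be a closed subgroup of $O(d)$ with Haar probability measure $dg$. Its \textbf{averaging operator} (or Reynolds operator) on $F_k$ is
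\[
R_k=\int_G g^{\ot k}\,dg, \qquad\text{so that}\qquad (R_kp)(x)=\int_G p(gx)\,dg .
\]
It is the orthogonal projection onto the space $U_k\subseteq F_k$ of \textbf{invariants} of degree $k$.
\end{defn}

We fix $k\ge1$ and observe independent copies of a random vector $X$.

\begin{assm}\label{inv}
$gX$ has the same distribution as $X$ for every $g\in G$, and $\E|X|^{4k}\le1$.
\end{assm}

When this moment is finite, the bound is only a choice of units. The moment tensor $M_j=\E X^{\ot j}$ then lies in $U_j$. So each moment hands us a single invariant, and our task is to find all the others.

\section{Intractability in the Worst Case}
Without a further assumption the task is hard even for $k=1$. This follows from the encoding of graphs in \cite[Proposition 1]{Hag22}.

\begin{prop}
Graph isomorphism reduces in randomized polynomial time to estimating $R_1$ to within $1/(3d)$ from samples, where $G$ is the full orthogonal symmetry group of the distribution.
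\end{prop}
\begin{proof}
Given a graph on $d$ vertices, put weight $1$ on $e_i/2$ for each vertex and weight $2$ on $(e_i+e_j)/2$ for each edge, and normalize. The symmetries are the permutation matrices of the automorphisms. So $(R_1)_{ij}\ge1/d$ when $i$ and $j$ lie in the same orbit, and $(R_1)_{ij}=0$ otherwise. Two connected graphs are isomorphic exactly when some orbit of their disjoint union meets both.
\end{proof}

Hard instances of this kind rely on coincidences that the group does not force, such as equal weights on inequivalent vertices. We will assume there is a little randomness in the quantities that the group leaves free.

\begin{defn}
A random vector $Z$ in a Euclidean space is \textbf{$\sig$-smooth} if, for every $v$ in that space, the total variation distance between $Z$ and $Z+v$ is at most $|v|/\sig$.
\end{defn}

Smoothness is preserved by orthogonal projection onto a subspace and by adding an independent vector. A Gaussian with covariance $\succeq\sig^2I$ is $\sig$-smooth. The uniform distribution on a convex body $K\subset\R^m$ containing a ball of radius $r$ is $(r/m)$-smooth. Indeed, if the ball is centered at $0$ and $|v|\le r$, then $K\cap(K+v)$ contains $(1-|v|/r)K$.

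\begin{assm}\label{smooth}
The distribution of $X$ is drawn once from a prior on distributions satisfying Assumption \ref{inv}. Under this prior, $(M_k,M_{2k})$ is $\sig$-smooth in $U_k\oplus U_{2k}$.
\end{assm}

The learner knows neither $G$ nor the prior. In Section \ref{examples} we will see that such a prior can be concentrated near any bounded invariant distribution, and that the perturbation needs no knowledge of $G$.

\section{Symmetries in Distributions}
We begin with the population moments. Write
\[
u=\E X^{\ot k},\qquad A=\E\,X^{\ot k}(X^{\ot k})^T .
\]
Thus $u=M_k$, and $A$ is the symmetric operator on $F_k$ with $\lan p,Aq\ran=\lan M_{2k},pq\ran$. It commutes with every $g^{\ot k}$, and hence with $R_k$.

\subsection{Identifying Invariants in the Moment Matrix}
The group will usually force repeated eigenvalues in $A$. It forces none in the restriction of $A$ to $U_k$, since it acts trivially there. So we measure degeneracy on this unknown subspace only.

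\begin{defn}
The \textbf{margin} in degree $k$ is
\begin{equation}\label{margin}
\rho_k=\min\left\{\sqrt{|(A-\la)v|^2+\lan u,v\ran^2}\ :\ v\in U_k,\ |v|=1,\ \la\in\R\right\},
\end{equation}
with $\rho_k=\infty$ if $U_k=0$.
\end{defn}

In control theory this is the distance to uncontrollability \cite{Eis84} of the pair $(A|_{U_k},u)$, and the next statement is the Hautus test \cite{Hau69}. Controllability has also been used to rule out automorphisms of graphs \cite{God12}.

\begin{prop}\label{krylov}
If $\rho_k>0$, then $U_k=\spn\{u,Au,A^2u,\dots\}$. In that case every orthogonal symmetry of the distribution fixes $U_k$ pointwise.
\end{prop}
\begin{proof}
The span lies in $U_k$. If it were smaller, its orthogonal complement in $U_k$ would be preserved by $A$, and so would contain an eigenvector orthogonal to $u$. That would give $\rho_k=0$. The second claim holds because a symmetry fixes $u$ and commutes with $A$.
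\end{proof}

For $k=1$ this is essentially the criterion of \cite{Hag22}: the fixed vectors are spanned by the components of the mean in the eigenspaces. Everything now depends on whether the margin is positive, and large enough to survive sampling error.

\subsection{The Margin Is Rarely Small}
We cannot treat $A|_{U_k}$ as a matrix with independently perturbed entries. Every quadratic relation among the invariants imposes a linear constraint on it, and these relations depend on $G$. The following proof uses only one property common to all groups, namely that the product of two invariants is an invariant satisfying (\ref{bombieri}). Its strategy of bounding the volume near a degenerate set in terms of degrees follows \cite{Dem88, BCL08}.

\begin{thm}\label{small}
Let $G$ be any closed subgroup of $O(d)$, and let $n\ge\dim U_k$. If $(M_k,M_{2k})$ is any $\sig$-smooth random vector in $U_k\oplus U_{2k}$, then for every $\delta>0$,
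\[
\Prob(\rho_k<\delta)\ \le\ 400\cdot2^k n^3\,\frac{\delta}{\sig}.
\]
In particular, $\rho_k>0$ almost surely.
\end{thm}
\begin{proof}
We may assume $n=\dim U_k\ge1$. Let $W\subseteq U_{2k}$ be the span of the products $pq$ with $p,q\in U_k$. For $T\in W$, define $A_T$ on $U_k$ by $\lan p,A_Tq\ran=\lan T,pq\ran$. This is a compression of $T$ viewed as a matrix, so $\|A_T\|\le|T|$. The margin depends only on the projection $Z$ of $(M_k,M_{2k})$ to $U_k\oplus W$. This projection is $\sig$-smooth, and its dimension is at most $n+n(n+1)/2\le2n^2$.

Fix a symmetric operator $B$ on $U_k$, and let $\rho(u,T)$ be the minimum (\ref{margin}) with $A_T+B$ in place of $A$. This function is $1$-Lipschitz, and so is differentiable almost everywhere.

\emph{Step 1: $\rho$ is steep wherever it is positive.} Take a point of differentiability with $\rho>0$, and let $(v,\la)$ attain the minimum. Put $y=(A_T+B-\la)v\in U_k$ and $s=\lan u,v\ran$, so that $\rho^2=|y|^2+s^2$. Freezing $(v,\la)$ gives a function of $(u,T)$ which is smooth near our point, is at least $\rho$, and equals $\rho$ at the point. The two gradients therefore agree. Since $\lan y,A_{T'}v\ran=\lan T',yv\ran$ and the product $yv$ lies in $W$, we get $\nabla\rho=(sv,\,yv)/\rho$. By (\ref{bombieri}),
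\begin{equation}\label{steep}
|\nabla\rho|^2\ \ge\ \frac{s^2+4^{-k}|y|^2}{\rho^2}\ \ge\ 4^{-k}.
\end{equation}

\emph{Step 2: $\rho$ oscillates little along a line.} Parametrize a line by arc length $t$, so $u(t)$ and $A(t)=A_{T(t)}+B$ are affine in $t$. For $a>0$ consider
\[
H(t,\la)=(A(t)-\la)^2+u(t)u(t)^T-a^2I .
\]
Let $\Omega\subseteq\R^2$ be the open set where $H$ has a negative eigenvalue. Its projection to the $t$-axis is $\{t:\rho<a\}$. The polynomial $\det H$ has degree at most $2n$, is nonzero because it is monic in $\la$, and vanishes on the boundary of $\Omega$. So every component of $\Omega$ contains a whole component of $\{\det H\ne0\}$.

By Warren's bound \cite{War68}, the complement of a real plane curve of degree at most $m$ has at most $24m^2$ components. Hence $\{t:\rho<a\}$ consists of at most $96n^2$ intervals, with at most $192n^2$ endpoints. Integrating over $0<a<\delta$, the coarea formula gives
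\begin{equation}\label{line}
\int\left|\frac{d\rho}{dt}\right|\mathbf{1}_{\{0<\rho<\delta\}}\,dt\ \le\ 192n^2\delta .
\end{equation}

\emph{Step 3: averaging over lines.} Suppose for now that $Z$ has a continuously differentiable density $f$. Let $e$ be a unit vector. Smoothness and Fatou's lemma give $\int|\partial_ef|\le2/\sig$. On almost every line parallel to $e$, the supremum of $f$ is at most half the integral of $|\partial_ef|$ along that line. These suprema therefore integrate over $e^\perp$ to at most $1/\sig$. With (\ref{line}) and Fubini's theorem we obtain
\[
\E\left[\,|\lan\nabla\rho(Z),e\ran|\,\mathbf{1}_{\{0<\rho(Z)<\delta\}}\right]\ \le\ 192n^2\,\frac{\delta}{\sig}\,|e| ,
\]
and by scaling this holds for every vector $e$. Now average over a standard Gaussian $e$, for which $\E|\lan w,e\ran|=\sqrt{2/\pi}\,|w|$ and $\E|e|\le\sqrt2\,n$. Using (\ref{steep}),
\begin{equation}\label{almost}
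\Prob(0<\rho(Z)<\delta)\ \le\ 192\sqrt\pi\cdot2^kn^3\,\frac\delta\sig\ \le\ 400\cdot2^kn^3\,\frac\delta\sig .
\end{equation}

\emph{Step 4: the general case.} Replace $Z$ by $Z+t\xi$ and take $B=tB_0$, where $\xi$ and $B_0$ are independent standard Gaussians in $U_k\oplus W$ and in the symmetric operators on $U_k$. The new vector is $\sig$-smooth and has a smooth density, so (\ref{almost}) applies conditionally on $B_0$. Almost surely the perturbed operator has distinct eigenvalues and the perturbed $u$ is orthogonal to none of its eigenvectors. So the perturbed margin is almost surely positive, and (\ref{almost}) bounds the probability that it is below $\delta$. It converges to $\rho_k$ as $t\to0$, and Fatou's lemma finishes the proof.
\end{proof}

\subsection{Examples of Smoothed Distributions}\label{examples}
The \emph{symmetrization} of a random vector $Y$ is $X=gY$, with $g$ an independent Haar-random element of $G$. Its moments are the projections $R_j\E Y^{\ot j}$. So it is enough to perturb $Y$, without any reference to $G$, and then symmetrize.

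Let $\Phi(y)=(y,y^{\ot2},\dots,y^{\ot2k})$, which takes values in a space of dimension $m\le2d^{2k}$. If $\xi$ is uniform on $[-h,h]^d$ with $h\le1$, then
\begin{equation}\label{cube}
\Cov\Phi(\xi)\ \succeq\ (h/d)^{C_k}I .
\end{equation}
To see this, expand $f=\lan\theta,\Phi\ran$ in the orthonormal products of Legendre polynomials. At most $m$ nonconstant products occur, and each has coefficients of total size at most $C_kh^{-2k}$. Thus $|\theta|^2\le C_k\,m\,h^{-4k}\operatorname{Var}f(\xi)$.

\begin{prop}\label{reweight}
Let $\nu$ be any $G$-invariant distribution on the unit ball, and let $0<s\le1/2$. There is a prior on $G$-invariant distributions within total variation distance $2s$ of $\nu$ which satisfies Assumption \ref{smooth} in every degree up to $k$, with $\sig=s^2d^{-C_k}$.
\end{prop}
\begin{proof}
Let $\nu'$ be the mixture of $\nu$, with weight $1-s$, and the uniform distribution on $[-d^{-1/2},d^{-1/2}]^d$. Draw $\theta$ uniformly from the ball of radius $s/(2\sqrt{2k})$. Let $Y$ have density $1+\lan\theta,\Phi-\E_{\nu'}\Phi\ran$ with respect to $\nu'$. This density lies in $[1-s,1+s]$, so $Y$ and its symmetrization are within $2s$ of $\nu$. We have $\E\Phi(Y)=\E_{\nu'}\Phi+(\Cov_{\nu'}\Phi)\theta$, and $\Cov_{\nu'}\Phi\succeq s\,d^{-C_k}I$ by (\ref{cube}). So the moments of $Y$ are uniform on an ellipsoid containing a ball of radius $s^2d^{-C_k}$, and they are smooth as claimed.
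\end{proof}

The synthetic data in \cite{Hag22} are symmetrized mixtures of randomly placed clusters. Our second example is of this kind. It needs many clusters, but their shapes and positions are arbitrary, and we only jitter the positions.

\begin{prop}\label{clusters}
Let $Y_1,\dots,Y_L$ be any random vectors with $|Y_i|\le1/2$. Draw shifts $\xi_1,\dots,\xi_L$ once, independently and uniformly from $[-h,h]^d$ with $h\le1/(2\sqrt d)$. Let $X$ be the symmetrization of the equal mixture of the $Y_i+\xi_i$. If $0<\eta<1$ and $L\ge(d/(h\eta))^{C_k}$, then with probability at least $1-\eta$ we have $\rho_j\ge1/L$ for all $1\le j\le k$.
\end{prop}
\begin{proof}
Put $\Psi_i(\xi)=\E\,\Phi(Y_i+\xi)$. Up to an additive constant, $\lan\theta,\Psi_i(\xi)\ran=\lan T_i\theta,\Phi(\xi)\ran$, where $T_i-I$ lowers degrees and has operator norm at most $C_k$. Hence $\|T_i^{-1}\|_{op}\le C_k$, and (\ref{cube}) gives $\Cov\Psi_i(\xi_i)\succeq\gamma^2I$ with $\gamma=(h/d)^{C_k}$. The vector $Z=L^{-1/2}\sum_i\Psi_i(\xi_i)$ is $\sqrt L$ times the moment vector of the mixture. A Gaussian $\Gamma$ with the same mean and covariance is $\gamma$-smooth.

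We compare the two by Lindeberg's method. Convolving a $1$-Lipschitz function $f$ with $N(0,t^2I)$ changes it by at most $t\sqrt m$ and bounds its third directional derivatives by $C/t^2$. Swapping one summand of $Z$ for a Gaussian with the same mean and covariance then costs at most $C_kt^{-2}L^{-3/2}$. With $t=L^{-1/6}$ we get $|\E f(Z)-\E f(\Gamma)|\le C_k\sqrt m\,L^{-1/6}$.

If $U_j\ne0$, the margin $\rho_j$ is a $1$-Lipschitz, positively homogeneous function of the moment vector. Take $f=(2\delta-\rho_j)_+$ and apply Theorem \ref{small} to the projection of $\Gamma$. This gives
\[
\Prob\big(\rho_j(Z)<\delta\big)\ \le\ C_kd^{3k}\delta/\gamma+C_k\sqrt m\,L^{-1/6}/\delta .
\]
For $\delta=L^{-1/12}$ the right side is at most $\eta/k$. Outside this event the margin of $X$ is at least $\delta/\sqrt L\ge1/L$.
\end{proof}

\section{Symmetries in Samples}
Now let $x_1,\dots,x_N$ be a sample, and let $\hat u$ and $\hat A$ be the sample versions of $u$ and $A$. We cannot substitute them into Proposition \ref{krylov}, because an arbitrarily small error can enlarge the span to all of $F_k$. Nor can we rely on individual eigenvectors, since an eigenvalue on $U_k$ may be very close to one on $U_k^\perp$.

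\subsection{A Regularized Estimator}
When $\rho_k>0$, any operator which commutes with $A$ and fixes $u$ must fix $U_k$ pointwise. Among these operators $R_k$ has the smallest Frobenius norm. We relax this description and set
\begin{equation}\label{est}
P=\operatorname*{arg\,min}_{Q}\ \|Q\hat A-\hat AQ\|^2+|Q\hat u-\hat u|^2+\tau^2\|Q\|^2,\qquad \hat R_k=PP^T .
\end{equation}
Similar quadratic relaxations are used for graph matching \cite{ABK15, FMWX23}, and as in \cite{FMWX23} there is a closed form. Work in an orthonormal eigenbasis of $\hat A$, with eigenvalues $\la_i$, and let $a_i$ be the coordinates of $\hat u$. The objective separates over the rows of $Q$, and setting its gradient to zero gives
\begin{equation}\label{closed}
P_{ij}=\frac{a_ia_jw_{ij}}{1+\sum_l a_l^2w_{il}},\qquad w_{ij}=\frac1{(\la_i-\la_j)^2+\tau^2}.
\end{equation}
The denominator discounts a coordinate of the mean when nearby eigenvalues carry larger ones. This is the effect sought by the covariance-adjusted ranking of \cite{Hag22}.

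Since $\hat u$ lies in the range of $\hat A$, only eigenvectors in the span of the $x_i^{\ot k}$ enter (\ref{closed}). They are obtained from the Gram matrix $(\lan x_i,x_j\ran^k)_{i,j}$. So we can compute $\hat R_k$, in the form $\sum_{i,j}c_{ij}\,x_i^{\ot k}(x_j^{\ot k})^T$, with $O(N^2(d+k)+N^3)$ operations.

\subsection{Theoretical Bounds}
We first bound the error deterministically.

\begin{prop}\label{stable}
Let $n\ge\max(1,\dim U_k)$. Suppose $\|\hat A-A\|^2+|\hat u-u|^2\le\Delta^2$, where $0<\Delta\le\rho_0\le\rho_k$. With $\tau^2=\Delta\rho_0$,
\[
\|\hat R_k-R_k\|\ \le\ 34\,n\,\Delta/\rho_0 .
\]
\end{prop}
\begin{proof}
Write $R=R_k$ and $E=P-R$. Define $\cL(Q)=(QA-AQ,\ Qu)$, and define $\hat\cL$ in the same way from $\hat A$ and $\hat u$.

Let $f_i$ be an orthonormal eigenbasis of $A$ with eigenvalues $\mu_i$, and put $v_i=RE^Tf_i\in U_k$. Since $AR=RA$ and $Ru=u$, we have $f_i^T(EA-AE)R=((A-\mu_i)v_i)^T$ and $f_i^TEu=\lan u,v_i\ran$. By the definition of the margin,
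\begin{equation}\label{coercive}
|\cL(E)|^2\ \ge\ \sum_i\left(|(A-\mu_i)v_i|^2+\lan u,v_i\ran^2\right)\ \ge\ \rho_0^2\sum_i|v_i|^2\ =\ \rho_0^2\|ER\|^2 .
\end{equation}
Let $w^2=|\hat\cL(E)|^2+\tau^2\|E\|^2$. We have $|\cL(E)-\hat\cL(E)|\le2\Delta\|E\|$ and $\Delta\le\tau$, so (\ref{coercive}) gives
\begin{equation}\label{ER}
\rho_0\|ER\|\ \le\ |\hat\cL(E)|+2\tau\|E\|\ \le\ \sqrt5\,w .
\end{equation}

Next let $b=\hat\cL(I-R)$. We have $\cL(I-R)=0$, and taking a commutator with an orthogonal projection does not increase the Frobenius norm. Hence $|b|\le\Delta$. The objective in (\ref{est}) equals $|\hat\cL(I-Q)|^2+\tau^2\|Q\|^2$, and its derivative at $P$ in the direction $E$ vanishes. This says
\[
w^2=\lan b,\hat\cL(E)\ran-\tau^2\lan R,E\ran\ \le\ \Delta w+\tau^2\sqrt n\,\|ER\|\ \le\ (1+\sqrt{5n})\,\Delta w .
\]
So $w\le4\sqrt n\,\Delta$. It follows that $\|E\|^2\le w^2/\tau^2\le16n\Delta/\rho_0$, and by (\ref{ER}) that $\|ER\|\le9\sqrt n\,\Delta/\rho_0$. Finally, $PP^T-R=ER+(ER)^T+EE^T$ has norm at most $2\|ER\|+\|E\|^2$.
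\end{proof}

The proposition does not ask where the error comes from, so it also covers data whose moments are only approximately invariant. Combining it with Theorem \ref{small} gives our main result.

\begin{thm}\label{main}
Let $G$ be any closed subgroup of $O(d)$, and make Assumptions \ref{inv} and \ref{smooth}. Let $n\ge\max(1,\dim U_k)$, for instance $n=d^k$, and let $\ep,\eta\in(0,1)$. There is an absolute constant $C$ such that if
\[
N\ \ge\ C\,\frac{4^k\,n^8}{\sig^2\ep^2\eta^3},
\]
then $\|\hat R_k-R_k\|\le\ep$ with probability at least $1-\eta$ over the prior and the sample. The parameter $\tau$ depends only on $N,k,n,\sig,\eta$, and the estimator takes $O(N^2(d+k)+N^3)$ operations.
\end{thm}
\begin{proof}
Let $\rho_0=\sig\eta/(800\cdot2^kn^3)$ and $\Delta=2/\sqrt{\eta N}$. By Theorem \ref{small}, $\rho_k\ge\rho_0$ except with probability $\eta/2$. For each distribution satisfying Assumption \ref{inv},
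\[
\E\left(\|\hat A-A\|^2+|\hat u-u|^2\right)\ \le\ \frac{\E|X|^{4k}+\E|X|^{2k}}N\ \le\ \frac2N ,
\]
so the squared error is at most $\Delta^2$ except with probability $\eta/2$. The bound on $N$ makes $34n\Delta/\rho_0\le\ep$, and in particular $\Delta\le\rho_0$. Now apply Proposition \ref{stable}.
\end{proof}

The same proof covers the cluster model of Proposition \ref{clusters}, with $\rho_0=1/L$ and $N=O(n^2L^2/(\ep^2\eta))$. We have not optimized the power of $n$, but the powers of $\sig$ and $\ep$ are the right ones.

\begin{prop}
For small $\sig$ and $\ep$, any estimator with the guarantee of Theorem \ref{main} for $d=2$, $k=1$ and $\eta=1/3$ needs $N\ge c/(\sig\ep)^2$.
\end{prop}
\begin{proof}
Let $G$ be generated by $(x_1,x_2)\mapsto(x_1,-x_2)$. Give $X$ the density $1+\lan\theta,(x_1,\,x_1^2-\frac14,\,x_2^2-\frac14)\ran$ with respect to the uniform distribution on the unit disc, with $\theta$ uniform in a ball of radius $C\sig$ about $0$. As in Proposition \ref{reweight}, this prior satisfies Assumption \ref{smooth}. Rotate the group and the prior by the angle $2\ep$. Then $R_1$ moves by $\sqrt2\sin2\ep>2\ep$, so the estimator must distinguish the two cases. But for each $\theta$ the two densities are at least $1/2$ and differ by $O(\sig\ep)$. By Pinsker's inequality, the laws of the two samples are within $O(\sqrt N\sig\ep)$ in total variation.
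\end{proof}

\subsection{Data Augmentation}
Averaging a polynomial feature or loss over all transformed copies of a data point is the same as applying $R_k$ to it. We can therefore augment without producing any group element. Inhomogeneous polynomials are handled one degree at a time.

\begin{coro}
Suppose $\|\hat R_k-R_k\|\le\ep<1/2$.
\begin{enumerate}
\item For all $p\in F_k$ and $|x|\le1$, we have $\left|(\hat R_kp)(x)-\int_Gp(gx)\,dg\right|\le\ep|p|$.
\item Let $f\in U_k$ be observed at points $z_1,\dots,z_\ell$ of the unit ball, with independent centered noise of variance $s^2$. Let $\hat f$ be the least squares fit in the span $\hat U$ of the eigenvectors of $\hat R_k$ with eigenvalue above $1/2$. Then
\[
\E\,\frac1\ell\sum_{i=1}^\ell\big(\hat f(z_i)-f(z_i)\big)^2\ \le\ \frac{s^2\dim U_k}{\ell}+4\ep^2|f|^2 .
\]
\end{enumerate}
\end{coro}
\begin{proof}
The first claim is Cauchy--Schwarz. For the second, $\dim\hat U=\dim U_k$ by Weyl's inequality, which bounds the variance. The distance from $f$ to $\hat U$ is at most $2|(I-\hat R_k)f|\le2\ep|f|$, which bounds the bias.
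\end{proof}

The first term is the usual bound for a learner who knows $G$, and the second is driven to zero by unlabeled data. For example, suppose the data are weighted graphs with exchangeable vertices, written in an unknown orthonormal basis. The group is then superpolynomially large, while $\dim U_k$ is bounded in terms of $k$ alone. Unrestricted regression would fit on the order of $d^k$ parameters.

\subsection{Non-Orthogonal Symmetries}
Suppose $X$ has mean $\mu$ and nonsingular covariance $\Sigma$. An affine symmetry preserves both, so it acts orthogonally on $Z=\Sigma^{-1/2}(X-\mu)$. Standardizing uses up the first two moments, and for this reason \cite{Hag22} turns to labels in the non-orthogonal case. For $k\ge3$, however, the moments of orders $k$ and $2k$ are still free. Nothing is lost in lower degrees, since $p\in U_j$ exactly when $|x|^2p\in U_{j+2}$.

So let $k\ge3$, and suppose $Z/b$ satisfies Assumptions \ref{inv} and \ref{smooth} for a known $b\ge1$. Standardizing with the sample mean and covariance produces the points $OS^{-1/2}(z_i-\bar z)$. Here $z_i$ are the exactly standardized points, $\bar z$ and $S$ are their sample mean and covariance, and $O$ is orthogonal. By Chebyshev's inequality, with probability $1-\eta/2$ the quantities $|\bar z|$, $\|S-I\|$ and the errors in the first $2k$ sample moments of $z_i/b$ are all at most $C_kb^2/\sqrt{\eta N}$. When this is small, multilinearity gives a bound of the same form for the moment errors of $S^{-1/2}(z_i-\bar z)/b$.

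The estimator (\ref{est}) commutes with orthogonal changes of coordinates. By Proposition \ref{stable}, Theorem \ref{main} therefore holds for the group acting on $OZ$, with $N$ multiplied by $C_kb^4$. No labels are needed.

\section{Finding the Transformations}
We now pass from the averaging operators to the matrices in $G$. Some hypothesis is necessary. For instance, the rotation group of a regular $m$-gon has the same invariants as $O(2)$ in every degree below $m$.

\begin{assm}\label{irreps}
$G$ is finite, and each of its complex irreducible representations occurs in the polynomials of degree at most $D$, where $D\ge1$.
\end{assm}

This does not depend on the basis, and it implies $|G|\le(d+1)^{2D}$. Every nontrivial finite group satisfies it with $D=|G|-1$, by interpolation on a free orbit. A permutation group satisfies it with $D=b(b+1)/2$ if only the identity fixes certain coordinates $i_1,\dots,i_b$, because the orbit of $x_{i_1}x_{i_2}^2\cdots x_{i_b}^b$ spans the regular representation. For the flips and quarter turns of a square image of side at least $4$ we can take $b=1$. If cyclic shifts are added we can take $b=3$.

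In this section, $C$ and $c$ depend only on $D$.

\subsection{Interpolating on a Random Orbit}
The tensor $R_jx^{\ot j}$ is the $j$th moment of the orbit $Gx$, and we can evaluate it at any $x$ we like. To recover the orbit from its moments, we need polynomials of bounded degree to interpolate stably on it. Assumption \ref{irreps} does not give this directly. Functions on a free orbit contain each irreducible representation $\pi$ with multiplicity $\dim\pi$, while we are promised only one copy. The following counting lemma will bridge the difference.

\begin{lemma}\label{count}
Let $Y_g$, for $g\in G$, be matrices such that $\sum_g\lan Y_g,Q\ran^2\le\|Q\|^2$ for all $Q$. Suppose $Y_gY_g^T=\omega$ for every $g$, where $\tr\omega\le1$. Then for each $\theta>0$, at most $\theta^{-2}$ elements $g$ have $\|Y_gY_I^T\|^2>2\theta$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\omega$ with eigenvalue at least $\theta$. Its rank is at most $1/\theta$. Since $\|(I-\Pi)Y_g\|_{op}^2\le\theta$ and $\|Y_I\|\le1$, we have $\|(I-\Pi)Y_gY_I^T\|^2\le\theta$ for all $g$. For a unit vector $a$ and a row $y$ of $Y_I$, the hypothesis gives $\sum_g(a^TY_gy)^2\le|y|^2$. Summing over the rows and over an orthonormal basis of the range of $\Pi$ yields $\sum_g\|\Pi Y_gY_I^T\|^2\le1/\theta$. At most $\theta^{-2}$ of these terms exceed $\theta$.
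\end{proof}

We use three standard facts about a standard Gaussian vector $x$. For a nonzero polynomial $f$ of degree at most $m$, hypercontractivity \cite{Jan97} gives $\|f\|_{L^{16}}\le15^{m/2}\|f\|_{L^2}$. The Carbery--Wright inequality \cite{CW01} gives $\Prob(|f|\le t\|f\|_{L^2})=O(mt^{1/m})$.

The third fact concerns the Hermite tensors $H_j(x)\in F_j$, defined by $e^{\lan t,x\ran-|t|^2/2}=\sum_j\lan H_j(x),t^{\ot j}\ran/j!$. They satisfy $H_j(gx)=g^{\ot j}H_j(x)$ and $\E\lan T,H_j\ran^2\le j!\,|T|^2$, and they have mean zero for $j\ge1$. For an operator $M$ on $F_j$, the product formula \cite{Jan97} reads
\begin{equation}\label{wick}
\frac1{j!}\lan H_j,MH_j\ran=\sum_{a=0}^j\frac1{a!}\binom ja\lan\tr_{j-a}M,\,H_{2a}\ran ,
\end{equation}
where $\tr_{j-a}$ is the partial trace over the last $j-a$ tensor factors.

\begin{lemma}\label{interp}
Under Assumption \ref{irreps} there is an integer $r$, depending only on $D$, with the following property. For a standard Gaussian $x$, with probability at least $0.95$ we have $|x|\le10\sqrt d$, and the matrix $B_x$ with columns $|G|^{-1/2}(1,gx)^{\ot r}$, $g\in G$, has full column rank and smallest singular value at least $d^{-C}$.
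\end{lemma}
\begin{proof}
\emph{Step 1: a kernel which is small at most group elements.} Let $m_\pi\ge1$ be the multiplicity of $\pi$ in the complexification of $F_0\oplus\dots\oplus F_D$. Let $\La$ act on the $\pi$-isotypic component by the scalar $\dim\pi/(|G|m_\pi)$. Conjugate representations get the same scalar, so $\La$ is real. It is positive definite, commutes with $G$, and splits into blocks $\La_j$ on $F_j$. By the character formula for the regular representation,
\begin{equation}\label{delta}
\sum_{j=0}^D\tr(g^{\ot j}\La_j)=\mathbf 1_{\{g=I\}} .
\end{equation}
Hence the operators $\bigoplus_jg^{\ot j}\La_j^{1/2}$ are orthonormal, and for each $j$ their $j$th blocks satisfy Bessel's inequality.

Fix $a\le j$. Reshape the $d^j\times d^j$ matrix $g^{\ot j}\La_j^{1/2}$ into a matrix $Y_g$ whose row index consists of the first $a$ of its row indices. Then $Y_gY_g^T=\tr_{j-a}\La_j$, which has trace at most $1$, and $Y_gY_I^T=\tr_{j-a}(g^{\ot j}\La_j)$. So Lemma \ref{count} applies. Define
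\[
Q(x,z)=\sum_{j=0}^D\frac1{j!}\lan H_j(x),\La_jH_j(z)\ran,\qquad q_g(x)=Q(x,gx).
\]
By (\ref{wick}), $\|q_g\|_{L^2}\le C\max_{j,a}\|\tr_{j-a}(g^{\ot j}\La_j)\|$. Therefore at most $Ct^{-4}$ elements have $\|q_g\|_{L^2}>t$. List the non-identity elements as $g_1,g_2,\dots$ in decreasing order of this norm, so that $\|q_{g_i}\|_{L^2}\le Ci^{-1/4}$.

Hypercontractivity gives $\Prob(|q_{g_i}|>t\,i^{-1/8})\le(C/t)^{16}i^{-2}$, which is summable in $i$. Also $q_I\ge0$ has mean $1$, so $q_I\ge c$ with probability $0.99$ by Carbery--Wright. Thus there is $K=K(D)\ge1$ such that, with probability $0.98$,
\begin{equation}\label{decay}
q_I(x)\ge c\qquad\text{and}\qquad|q_{g_i}(x)|\le K\,i^{-1/8}\,q_I(x)\quad\text{for all }i .
\end{equation}
Put $s=\lceil(2K)^{16}\rceil$. For $i>s$ the factor $Ki^{-1/8}$ is at most $\frac12i^{-1/16}$.

\emph{Step 2: the first $s$ elements.} For $g\ne I$, equation (\ref{delta}) gives
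\[
1=\sum_j\tr\big((I-g^{\ot j})\La_j\big)\le D\,\|I-g\|_{op}.
\]
So there are fixed unit vectors $a_i$ with $|(I-g_i)^Ta_i|\ge1/D$. Let $\ell(z)=\prod_{i\le s}\lan a_i,z-g_ix\ran$, which vanishes at $g_ix$ for $i\le s$. Each factor of $\ell(x)$ is Gaussian with standard deviation at least $1/D$, so $|\ell(x)|\ge c$ with probability $0.99$. Each factor of $\ell(g_ix)$ is a centered Gaussian with variance at most $4$, so $\E|\ell(g_ix)|\le C$ by H\"older's inequality. By Markov's inequality, with probability $0.99$ we have $|\ell(g_ix)|\le Ci^2$ for all $i$. Finally, $|x|\le10\sqrt d$ with probability $0.99$.

\emph{Step 3: an interpolating polynomial.} All these events hold together with probability $0.95$. On them, for an integer $t\ge64$, set
\[
p(z)=\frac{\ell(z)}{\ell(x)}\left(\frac{Q(x,z)}{Q(x,x)}\right)^t .
\]
Then $p(x)=1$, and by (\ref{decay}),
\[
\sum_{g\ne I}|p(gx)|\ \le\ \sum_{i>s}Ci^2\,2^{-t}\,i^{-4}\ \le\ \frac12
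\]
once $t$ is large enough in terms of $D$. Let $r=s+Dt$. We can write $p(z)=\lan v,(1,z)^{\ot r}\ran$ with $|v|\le d^C$, since $p$ is a product of boundedly many factors with coefficients at most $d^C$.

The matrix $(p(h^{-1}gx))_{h,g\in G}$ has unit diagonal. The absolute values of its other entries sum to at most $1/2$ in every row and column, so its smallest singular value is at least $1/2$. It equals $|G|^{1/2}V^TB_x$, where $V$ has columns $(1\oplus h)^{\ot r}v$. Hence the smallest singular value of $B_x$ is at least $1/(2|G||v|)\ge d^{-C}$.
\end{proof}

In the language of Blum-Smith and Derksen \cite{BD25}, the lemma bounds the spanning degree of $G$ in terms of $D$ alone, and adds a polynomial condition number.

\subsection{Reading Off the Group}
It remains to apply Jennrich's simultaneous diagonalization \cite{LRA93}, which is used for orbits of a known group in \cite{BBK23, EK25}. The degree $2r+1$ below is the one appearing in \cite{BD25}.

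\begin{thm}\label{finite}
For every $D$ there are $k$ and $C$ such that the following holds. Make Assumption \ref{irreps}, and make Assumptions \ref{inv} and \ref{smooth} in every degree up to $k$. Let $\sig,\ep\in(0,1)$. Given $d^C/(\sig\ep)^2$ samples, an algorithm which knows only $D$, $\sig$ and $\ep$ runs in time polynomial in $d$, $1/\sig$ and $1/\ep$. With probability at least $3/4$, it outputs a list with exactly one matrix $\hat g$ for each $g\in G$, and $\|\hat g-g\|\le\ep$. Moreover, $G$ is almost surely the full orthogonal symmetry group of the distribution.
\end{thm}
\begin{proof}
Let $k=2r+1$. Draw a standard Gaussian $x$, and assume the conclusion of Lemma \ref{interp}. For $l=0,\dots,d$ put
\[
K_l=B_x\,D_l\,B_x^T,\qquad D_l=\diag\big((1,gx)_l:g\in G\big),
\]
so that $D_0=I$. Every entry of $K_l$ is an entry of some $R_jx^{\ot j}$ with $j\le k$. Let $S$ be the inverse square root of $K_0$ on its range, and zero on its kernel. Then $O=SB_x$ has orthonormal columns $o_g$, and $N_l:=SK_lS=OD_lO^T$.

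The singular value bound forces the points $gx$ to be $d^{-C}$ apart. Draw a standard Gaussian $w\in\R^{d+1}$. With probability $0.99$, the numbers $\lan w,(1,gx)\ran$ are at distance at least $d^{-C}$ from each other and from $0$. They are the nonzero eigenvalues of $\sum_lw_lN_l$, with eigenvectors $\pm o_g$. We then recover the orbit from $o_g^TN_lo_g=(1,gx)_l$.

Each of these steps is stable. We can write $S=\varphi(K_0)$ for a fixed function $\varphi$ with Lipschitz constant $d^C$, and $\|\varphi(K)-\varphi(K')\|\le d^C\|K-K'\|$ for all symmetric $K,K'$. The eigenvalues are $d^{-C}$ apart, so the inequalities of Weyl and Davis--Kahan \cite{Bha97} control them and their eigenvectors. In particular, a threshold separates the nonzero eigenvalues from the rest. So if every $R_j$ is known to within $\delta\le d^{-C}$, we obtain exactly $|G|$ points, each within $d^C\delta$ of its target.

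Now repeat the computation at $x+te_1,\dots,x+te_d$ with the same $w$. Take $t=d^{-C}$ so small that the singular value bound and the eigenvalue gaps shrink by at most half, and the order of the eigenvalues is unchanged. Sorting by eigenvalue then matches $gx$ with $g(x+te_i)$, and their difference divided by $t$ is the $i$th column of $g$. The total error is at most $d^C\delta$. By Theorem \ref{main}, $d^C/(\sig\ep)^2$ samples give $\delta\le\ep d^{-C}$ in all degrees $j\le k$ with probability $0.9$. This proves the first claim.

For the second, let $h$ be an orthogonal symmetry of the distribution. Almost surely all the margins are positive, and then $R_jh^{\ot j}=R_j$ for $j\le k$ by Proposition \ref{krylov}. So $hx$ gives the same matrices $K_l$ as $x$. If $B_x$ has full column rank, then so does $B_{hx}$, and the joint eigenvalues of the $N_l$ show that $Ghx=Gx$. Thus $hx\in Gx$ on a set of positive measure. Since $G$ is finite, $h\in G$.
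\end{proof}

As before, the algorithm also works in the cluster model of Proposition \ref{clusters}, with $1/L$ in place of $\sig$.

\section{Further Directions}

\subsection{Generators of Large Groups}
Outside Assumption \ref{irreps} we learn how to average over $G$, but we do not produce its elements. It would be interesting to know which large or continuous groups can be generated efficiently from their averaging operators of low degree.

\subsection{Less Randomness}
Proposition \ref{clusters} uses polynomially many clusters. A single cluster with a random affine distortion has only $d^2+d$ random parameters, which are too few for our proof of Theorem \ref{small}. We do not know whether its margin is polynomially large.

\subsection{Practical Sample Sizes}
Our results are theoretical, and we have not tested the estimator on data. The factor $n^8$ is probably far from sharp, and the degree $r$ produced by Lemma \ref{interp} is very large even for small $D$. Determining their true sizes would show how well the method can work on images.

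\end{document}
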